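# A Cube-Root Law for Nash Stable Coalition Structures with Nearly Symmetric Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric additively separable preferences always admit a pure Nash stable coalition structure, while asymmetric ones need not. We ask how much stability survives when symmetry holds only approximately. Each of $n$ agents joins $r$ of $k$ interchangeable, possibly overlapping coalitions. Utilities lie in $[-1,1]$, and the two utilities of each pair differ by at most $\eta$. For every fixed prime power $k$, we prove that the worst-case duality gap of the best pure structure is
$$\widetilde\Theta\big(\min\{\eta n,\ \eta^{1/3}\sqrt n\}\big).$$
The lower bound holds for every $k\ge2$. The upper bound follows from a new existence theorem: every symmetric game has a nearly stable structure that also has low discrepancy on polynomially many prescribed vectors. As a consequence, an offline learner can attain the same bound by randomizing, without knowing the asymmetric part of the preferences.

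## 1 Introduction

A hospital runs several care teams, and each nurse serves on a fixed number of them. Past reviews record how well each pair works together. If the two reviews of every pair agreed, a roster maximizing total satisfaction would leave nobody wishing to switch teams. Usually they agree only roughly. Small disagreements add up over many colleagues, and a stable roster may cease to exist. The hospital must still publish a definite roster. How large an incentive to switch must it tolerate?

Hedonic games [1, 2] model such problems. Cohen [3] recently introduced *possibly overlapping coalition formation* (POCF) games, in which preferences are inferred from an offline dataset and instability is measured by an additive *duality gap*. His guarantees for pure strategies require exact symmetry. His Remark 2 sets the asymmetric case aside because a pure Nash stable outcome may not exist. An offline learner, however, only aims at a small gap, and no finite noisy dataset can certify exact symmetry.

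In this paper, we therefore ask **how the best achievable pure gap depends on the degree of asymmetry $\eta$**. Existing arguments place the answer between $\eta\sqrt n$ and $\min\{\eta n,\sqrt n\}$, up to logarithms. For $n^{-3/4}\ll\eta\ll1$, both bounds turn out to be off by a polynomial factor.

**Contributions.** We study POCF games whose coalitions are interchangeable.

1. For every $k\ge2$, we construct games in which every pure structure has gap $\widetilde\Omega(\min\{\eta n,\eta^{1/3}\sqrt n\})$ (Theorem 1).
2. For prime powers $k$, we prove a matching upper bound (Theorem 2 and Corollary 1). At $\eta=n^{-1/2}$, for example, the earlier bounds are $1$ and $n^{1/2}$, and the answer is $n^{1/3}$.
3. We show that a randomized learner needs only a symmetric approximation of the utilities (Corollary 2). If an otherwise exact dataset misses $\Delta$ partners of each agent, it attains gap $\widetilde O(\Delta^{1/6}n^{1/3})$. Deterministic learners incur $\Omega(\Delta)$.

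The upper bounds concern existence and information. We do not claim polynomial running time, and we have not optimized the logarithms.

## 2 Related Works

Bogomolnaia and Jackson [2] proved that symmetric additively separable games have Nash stable partitions. Without symmetry, deciding existence is NP-complete [4]. Bullinger et al. [5] study both cases under constraints on coalition sizes. These works treat symmetry and stability as exact properties, whereas we quantify both.

Two general methods give approximate pure equilibria. Equilibria of a potential game remain approximate equilibria of nearby games [6], which here gives $O(\eta n)$. Sampling from a mixed equilibrium of a large game [7, 8] gives $\widetilde O(\sqrt n)$. Discrepancy examples of the kind used by Azrieli and Shmaya [8] give $\Omega(\sqrt n)$ for unrestricted asymmetry, and hence $\Omega(\eta\sqrt n)$ after rescaling. To our knowledge, these were the best available bounds.

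Theorem 2 combines local optimality with low discrepancy in the sense of Spencer [9]. The closest earlier question is the Bollobás–Scott problem on nearly locally optimal bisections [10, 11], which imposes one exact balance constraint. We impose polynomially many constraints, each with tolerance at least $\sqrt n$ for $\pm1$ coefficients.

Our upper bound uses the cohomological index [12, 13], Morse index bounds for min-max points [14], the trace bound on rank [15], and the low-$M^*$ estimate [16]. Its main step is a nonlinear analogue of Wegner's spectral averaging [17]. Our lower bound uses Talagrand's selection of characters [18], superposed couplings in the style of Hopfield [19], and a discrete version of the classical Pohozaev (virial) argument.

## 3 Preliminaries

Fix $k\ge2$ and $1\le r\le k-1$. Each agent $i\in[n]$ chooses an $r$-element set $a_i\subseteq[k]$ of coalitions. Coalitions are disjoint if $r=1$ and overlap otherwise. A game is a matrix $D=(d_{ij})\in[-1,1]^{n\times n}$ with zero diagonal, and agent $i$ has utility $\sum_j d_{ij}|a_i\cap a_j|$. These are the POCF games of [3] in which the actions are the $r$-sets and mean utilities do not depend on the coalition's label.

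Throughout, $L=\lceil\log_2n\rceil$, implied constants depend only on $k$, and $n$ is sufficiently large in terms of $k$. A tilde hides powers of $L$.

### 3.1 Nash Stability in Vector Form

Let $W=\{w\in\mathbb R^k:\sum_\ell w_\ell=0\}$. We identify the action $a_i$ with $x_i=\mathbf 1_{a_i}-\frac rk\mathbf 1\in W$, so that $\frac12\le|x_i|^2\le k$. The convex hull of the actions is
$$P=\{w\in W:\ -r/k\le w_\ell\le1-r/k\text{ for all }\ell\}.$$
The **field** of agent $i$ is $h_i=\sum_jd_{ij}x_j$. Her utility is $x_i\cdot h_i$ plus a constant. The **duality gap** of a joint action $x$ is therefore
$$\operatorname{Gap}_D(x)=\max_i\max_{w\in P}\,(w-x_i)\cdot h_i .$$
Changing every field by at most $t$ changes the gap by $O(t)$. Since $P$ contains the ball of radius $1/k$ in $W$, every agent satisfies
$$x_i\cdot h_i\ \ge\ |h_i|/k-\operatorname{Gap}_D(x).\tag{1}$$
For $b\in\mathbb R^n$, we write $b^\top x=\sum_jb_jx_j\in W$.

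### 3.2 Nearly Symmetric Preferences

For $0<\eta\le1$, call $D$ **$\eta$-symmetric** if $|d_{ij}-d_{ji}|\le\eta$ for all $i,j$. We study
$$g(n,\eta)=\max_{D\ \eta\text{-symmetric}}\ \min_x\ \operatorname{Gap}_D(x).$$

**Lemma 1.** $g(n,\eta)=O(\min\{\eta n,\sqrt{nL}\})$.

*Proof.* Let $A=(D+D^\top)/2$. A joint action maximizing $\sum_{i,j}A_{ij}\,x_i\cdot x_j$ has gap $0$ in $A$, and passing to $D$ changes each field by $O(\eta n)$. For the second bound, choose actions independently and uniformly. They have mean zero, so by Hoeffding's inequality all fields are $O(\sqrt{nL})$ with high probability. ∎

## 4 The Cost of Asymmetry

**Theorem 1.** For all $k\ge2$, $1\le r\le k-1$ and $0<\eta\le1$,
$$g(n,\eta)=\Omega\big(L^{-32}\min\{\eta n,\ \eta^{1/3}\sqrt n\}\big).$$

*Proof (Sketch).* The full proof is in Appendix A. We place agents on rings and use symmetric utilities to force an oscillating pattern of actions. In a nearly stable structure, this pattern feels almost no net push along the rings.

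We then add a symmetric interaction whose strength rises steadily around each ring and drops at one point. It pushes the pattern one way along the rise and the opposite way at the drop. A one-way interaction cancels the push at the drop, so no nearly stable structure remains. This interaction transmits only one vector of $W$ per ring. It can therefore be spread very thinly over $\Theta(n^2)$ pairs of agents. ∎

**Remark 1.** For $\eta\le n^{-3/4}$, Theorem 1 matches Lemma 1 up to logarithms. In that range, simply ignoring the asymmetry is optimal.

## 5 Cancelling the Asymmetry

For larger $\eta$, it pays to give up some stability in the symmetric part of the game so that the remaining utilities cancel.

### 5.1 Stable Structures of Low Discrepancy

**Theorem 2.** Let $k$ be a prime power, $A$ a symmetric game, and $1/n\le\sigma\le\sqrt n$. Let $\mathcal B\subset\mathbb R^n$ consist of at most $n^4$ vectors of Euclidean norm at most $\sigma$. Then some joint action $x$ satisfies
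$$\operatorname{Gap}_A(x)+\max_{b\in\mathcal B}|b^\top x|=O\big((\sigma n)^{1/3}L^3\big).$$

*Proof (Sketch).* The full proof is in Appendix B, and here we ignore logarithms. Permuting the coalitions yields $\varepsilon^2$ min-max values of a regularized potential, all within a window of length $n^2/\varepsilon$. The corresponding critical points can be rounded with loss $\varepsilon$.

We cover the points of discrepancy above $\varepsilon$ by few sets. A set of scale $s$ has index $\sigma^2s/\varepsilon^2$, and the potential can be raised on it by $\varepsilon s$ while changing incentives by only $\varepsilon$. An interlacing inequality limits how far this moves the min-max values. If every critical point had high discrepancy, they would move too far unless $\varepsilon^6\lesssim\sigma^2n^2$. ∎

**Corollary 1 (Cube-root law).** For every fixed prime power $k$, every $1\le r\le k-1$ and all $0<\eta\le1$,
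$$g(n,\eta)=\widetilde\Theta\big(\min\{\eta n,\ \eta^{1/3}\sqrt n\}\big).$$

*Proof.* Theorem 1 is the lower bound, and Lemma 1 is the upper bound for $\eta\le n^{-3/4}$. Otherwise, apply Theorem 2 to $A=(D+D^\top)/2$ and the rows of $D-A$, with $\sigma=\eta\sqrt n$. ∎

**Remark 2.** The motivating example of [3] has several domains, each with its own utilities. If each domain has $k$ projects and every agent joins $r$ per domain, the game splits into independent games of our form. Corollary 1 then holds for any fixed number of domains.

### 5.2 Offline Learning with Systematic Errors

A dataset may supply only a symmetric approximation $A$ of the true game. The error may come from asymmetry, biased reports or unobserved pairs.

**Corollary 2.** Let $k,A,\sigma$ be as in Theorem 2. There is a distribution $\mu$ over joint actions, depending only on $A$ and $\sigma$, with the following property. For every game $D$ with $\sum_j(d_{ij}-A_{ij})^2\le\sigma^2$ for all $i$, a draw $x\sim\mu$ satisfies $\operatorname{Gap}_D(x)=O((\sigma n)^{1/3}L^3)$ with probability at least $1-1/n$.

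The proof is a minimax argument, given in Appendix C. By Theorem 1, the bound is optimal up to logarithms for $\sigma\ge n^{-1/4}$.

**Remark 3 (Missing pairs).** Suppose that a symmetric game is known except for at most $\Delta$ partners of each agent. Setting the missing utilities to zero and taking $\sigma=\sqrt\Delta$ gives gap $\widetilde O(\Delta^{1/6}n^{1/3})$. We do not know whether this is optimal for missing pairs alone.

A deterministic learner of pure structures incurs gap $\Omega(\Delta)$ for large $\Delta$. To see this, let all observed utilities be zero and hide a clique of $\Delta+1$ agents. The output gives the same action to $\Omega(\Delta)$ of them. Make those agents mutual enemies, set the other hidden utilities to zero, and apply (1).

## 6 Conclusions and Future Work

We determined, up to logarithms, how pure Nash stability degrades with asymmetry when coalitions are interchangeable and their number is a fixed prime power. The loss is linear in $\eta$ up to $\eta=n^{-3/4}$ and grows as a cube root afterwards.

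Our upper bound does not cover other values of $k$, the first being $k=6$, or arbitrary coalition-dependent utilities. Theorem 1 applies to both settings, but the true gap there may be larger. It is also open whether the structures of Theorem 2 can be found in polynomial time.

## Appendix A. Proof of Theorem 1

Fix integers $m,B\ge1$, and put
$$N=BL^{27},\qquad q=NB,\qquad T=mB,\qquad n_0=mq=NT.$$
Assume $n_0\le n/8$. We first build a game in which every joint action has gap greater than $1$, and then rescale it.

In this appendix, norms of functions on finite sets are **normalized**. Thus $\langle f,g\rangle$ is the average of $f\cdot g$, $\|f\|^2=\langle f,f\rangle$, and $\|f\|_1$ is the average of $|f|$. This includes $\mathbb R^m$, and adjoints refer to these inner products. Linear maps act on $W$-valued functions coordinatewise. By Minkowski's inequality, a bound $\|Jf\|_1\ge c\|f\|$ for real functions also holds for $W$-valued ones.

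### A.1 Rings

The *rings* are the sets $\{a\}\times\mathbb Z_q$ in $\mathbb Z_m\times\mathbb Z_q$. Let $\mathcal H$ be the space of real functions that have only frequencies $B<|s|\le2B$ on every ring. It has dimension $2T$. Its orthogonal projection $\Pi$ satisfies $\|\Pi e_i\|=\sqrt{2T}/n_0$ for every point indicator $e_i$.

Let $Sf(a,j)=f(a,j+1)$ and $\partial=\frac N2(S-S^{-1})$. The operator $\partial$ is antisymmetric and commutes with $\Pi$. Its multipliers on $\mathcal H$ are $\mathrm iN\sin(2\pi s/q)$, with moduli in $[1,4\pi]$.

**Lemma 2.**

(i) For $t\in\{-1,0,1\}$, the operator $\partial^t\Pi$ has norm $O(L)$ on $\ell_\infty$.

(ii) There is an $S$-invariant subspace $\mathcal H'\subseteq\mathcal H$ of dimension $T'=\Omega(T)$, with an orthonormal basis bounded pointwise by $\sqrt2$, on which $\|F\|_1/k\ge L^{-3}\|F\|$.

*Proof.* Projection onto an interval of ring frequencies is convolution with a Dirichlet kernel, so it has norm $O(L)$ on $\ell_1$ and $\ell_\infty$. On each of the two frequency intervals of $\mathcal H$, the multiplier of $\partial^t$ is a constant times a bounded monotone sequence. Summation by parts gives (i).

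For (ii), we use a weak form of Talagrand's theorem [18]. Any $T$ characters of a finite abelian group contain $\Omega(T)$ characters on whose complex span $\|f\|\le C\log(2T)\|f\|_1$, where the constants are universal.

Apply this to the characters of $\mathbb Z_m\times\mathbb Z_q$ with ring frequency in $(B,2B]$. Let $\mathcal H'$ be spanned by the orthonormal functions $\sqrt2\operatorname{Re}\chi$ and $\sqrt2\operatorname{Im}\chi$ for the selected $\chi$. Each $F\in\mathcal H'$ equals $\operatorname{Re}f$ for some $f$ in the selected span, and $f$ is twice the projection of $F$ onto the frequencies $(B,2B]$. Hence $\|F\|\le\|f\|=O(L)\|f\|_1=O(L^2)\|F\|_1$. ∎

The next lemma says that approximate best responses feel almost no net push.

**Lemma 3.** Let $F\in\mathcal H$ be $W$-valued. Suppose that $x$ assigns an action to each point $i$, with $(w-x_i)\cdot F_i\le1$ for all $w\in P$. Then $|\langle x,\partial F\rangle|=O(1+\|F\|/N)$.

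*Proof.* Consider one ring and a real function $g$ on it with frequencies $|s|\le2B$. Write $g''_j=g_{j+1}-2g_j+g_{j-1}$. Call step $j$ *crossing* if the segment between $g_j$ and $g_{j+1}$ meets $[0,1]$. We claim that
$$\sum_{j\text{ crossing}}|g_{j+1}-g_j|\le4B+2\sum_j|g''_j|.\tag{2}$$
We may assume that $g$ is nonconstant. Its increments are samples of a trigonometric polynomial of degree at most $2B$. The ring therefore splits into at most $4B$ arcs, on which the increments are alternately nonnegative and nonpositive. On one arc, the crossing steps have total length at most $1$ plus twice the length of the longest step. The increment preceding the arc has the opposite weak sign, so the longest step is at most the sum of $|g''_j|$ over the arc. This proves (2).

Let $w_j$ be an action maximizing $w\cdot F_j$, and put $\psi_j=w_j\cdot F_j$ and $F'_j=F_{j+1}-F_j$. Then
$$(w_j-x_j)\cdot F'_j\ \le\ \psi_{j+1}-\psi_j-x_j\cdot F'_j\ \le\ (w_{j+1}-x_j)\cdot F'_j .$$
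Step $j$ is crossing for $g=(w_j-x_j)\cdot F$, since $g_j\in[0,1]$. It is also crossing for $g=(w_{j+1}-x_j)\cdot F$, since $g_j\le1$ and $g_{j+1}\ge0$.

Sum over $j$, so that the $\psi$-terms cancel, and apply (2) to each of the $O(1)$ differences of two actions. Averaging over the rings gives
$$|\langle x,F'\rangle|=O(1/N+\|F''\|_1).$$
Finally, $\partial F=N(F'-F''/2)$ and $\|F''\|_1\le\|F''\|\le(4\pi/N)^2\|F\|$. ∎

We now define an operator that does push. Let $\Lambda$ multiply the value at $(a,j)$ by $j/q$, for $0\le j<q$. Let $E_jf=(f(a,j))_a\in\mathbb R^m$, and set
$$\Psi=\frac{E_{-1}\Pi}{\sqrt{2B}},\qquad\Phi=-\frac{E_0\,\partial^{-1}\Pi}{\sqrt{2B}},\qquad M=\Pi\Lambda\Pi+2\Pi+\Phi^*\Psi .$$
By Cauchy–Schwarz over the $2B$ frequencies, $\Psi$ and $\Phi$ have operator norm at most $1$. Consequently,
$$Q:=\Pi\Lambda\Pi+2\Pi-\Psi^*\Psi-\Phi^*\Phi\quad\text{satisfies}\quad0\preceq Q\preceq3\Pi .$$
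For every assignment $y$ of actions to the points, Lemma 2(i) gives
$$\|\Psi y\|,\ \|\Phi y\|,\ \|\Psi\partial y\|,\ \|\Phi\partial y\|=O(L/\sqrt B).\tag{3}$$

**Lemma 4.** Every $Y\in\mathcal H$ satisfies $\langle Y,\partial MY\rangle\ge\|Y\|^2/(4B)$.

*Proof.* Write $\lambda_j$ for the multiplier of $\Lambda$. On each ring,
$$\sum_jY_j\cdot(\partial\Lambda Y)_j=\frac N2\sum_j(\lambda_{j+1}-\lambda_j)\,Y_j\cdot Y_{j+1}.$$
The difference $\lambda_{j+1}-\lambda_j$ equals $1/q$, except at $j=-1$, where it equals $1/q-1$. Hence
$$\langle Y,\partial\Pi\Lambda Y\rangle=\frac1{2B}\big(\langle Y,SY\rangle-\langle E_{-1}Y,E_0Y\rangle\big).$$
Antisymmetry gives $\langle Y,\partial Y\rangle=0$ and
$$\langle Y,\partial\Phi^*\Psi Y\rangle=-\langle\Phi\partial Y,\Psi Y\rangle=\frac1{2B}\langle E_0Y,E_{-1}Y\rangle .$$
The total is $\langle Y,SY\rangle/(2B)$, and $\langle Y,SY\rangle\ge\cos(4\pi/N)\|Y\|^2\ge\|Y\|^2/2$. ∎

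### A.2 Relays

Relays implement these operators using small utilities. Let $\mathcal K$ be a Euclidean space of dimension $d\le2T$, and draw independent standard Gaussian vectors $g_1,\dots,g_{n_0}\in\mathcal K$. Define $(Jv)_j=\langle g_j,v\rangle$, so that $J^*z=\frac1{n_0}\sum_jz_jg_j$. With probability $1-o(1)$, the following hold.

- **(R1)** $\|Jv\|_1\ge\|v\|/2$ for all $v\in\mathcal K$.
- **(R2)** $|\langle g_j,v\rangle|\le L\|v\|$ for all $j$ and all $v$ in any fixed list of $O(n)$ vectors.
- **(R3)** $\|g_j\|^2\le L^2d$, and $|\langle g_j,g_{j'}\rangle|\le L^2\sqrt d$ for $j\ne j'$. The latter bound also holds between two independent families in $\mathcal K$.

Properties (R2) and (R3) are Gaussian tail bounds. For (R1), symmetrization and contraction bound the expectation of $\sup_{\|v\|=1}\big|\|Jv\|_1-\sqrt{2/\pi}\big|$ by $O(\sqrt{d/n_0})=o(1)$.

A **relay** with space $\mathcal K$, gain $\gamma$ and input $v$ is a group of $n_0$ agents. Their actions are denoted by $z$, and their field is
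$$\gamma J(v-J^*z),$$
with each agent's own term deleted. The input $v\in\mathcal K\otimes W$ is a linear function of the actions of agents outside the relay. This formula specifies all utilities of the relay's agents.

**Lemma 5.** Suppose $\gamma L^2d/n_0=O(1)$. If a joint action has gap at most $1$ and $\|v\|\le1/(4k)$, then $\|J^*z-v\|=O(1/\gamma)$.

*Proof.* Put $u=v-J^*z$. The deleted terms are $O(1)$ by (R3). Averaging (1) over the relay and using (R1) gives
$$\gamma\langle J^*z,u\rangle\ge\gamma\|u\|/(2k)-O(1).$$
On the other hand, $\langle J^*z,u\rangle=\langle v,u\rangle-\|u\|^2\le\|u\|/(4k)$. ∎

### A.3 Construction of the Game

Let $\Pi'$ be the projection onto $\mathcal H'$, and put
$$c=\frac1{8k^{3/2}},\qquad\delta=L^{-4},\qquad\alpha=BL^{25},\qquad\alpha'=BL^{13},\qquad\omega=\frac{\sqrt B}{L^2}.$$
Each point of $\mathbb Z_m\times\mathbb Z_q$ carries one *driver* and one *rider*. Their actions are denoted by $x$ and $y$.

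For each function $\varphi$ in the basis of Lemma 2(ii), there is a *pin* with action $p_\varphi$. She has utility $L^4\varphi(i)/\sqrt{T'}$ for driver $i$, and $\delta$ times this for rider $i$.

There are also four relays, with independent Gaussian vectors satisfying (R1)–(R3).

| Relay | Space | Gain | Input |
|---|---|---|---|
| 1 | $\mathcal H'$ | $\alpha/c^2$ | $c\,\Pi'(x+\delta y)$ |
| 2 | $\mathcal H$ | $\alpha'/c^2$ | $c\,Q^{1/2}y$ |
| 3 | $\mathbb R^m$ | $L^{17}$ | $\omega\Psi y$ |
| 4 | $\mathbb R^m$ | $L^{17}$ | $\omega\Phi y+J_3^*z^3$ |

All these utilities are reciprocated, **except that the agents of relay 3 have utility zero for those of relay 4**. All other utilities are zero. We have used $6n_0+T'\le n$ agents, and the remaining agents are isolated.

**Sizes of the utilities.** A utility between a relay agent and a driver or rider has the form $\langle g_j,R\Pi e_i\rangle$, for a fixed operator $R$ of norm $O(N/L^2)$. By (R2), it is $O(1/\sqrt T)$. By (R3), the same bound holds among relay agents. The pins' utilities are $O(L^4/\sqrt T)$. Applying (R3) to the one-way link, we obtain
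$$|d_{ij}|\le L^5/\sqrt T,\qquad|d_{ij}-d_{ji}|\le L^{19}\sqrt m/n_0 .\tag{4}$$

### A.4 Every Joint Action Has Gap Greater than 1

Suppose that a joint action has gap at most $1$. Lemma 5 applies to relays 1 and 2 by the choice of $c$. By (3), it applies to relay 3, and then to relay 4.

Put $Z=L^4T'^{-1/2}\sum_\varphi p_\varphi\varphi$, and note that $L^{17}\omega^2=\alpha'$. By reciprocity, the field $F\in\mathcal H'$ of the drivers and the field $G\in\mathcal H$ of the riders are
$$F=\frac\alpha cJ_1^*z^1+Z,\qquad G=\delta F+\frac{\alpha'}cQ^{1/2}J_2^*z^2+L^{17}\omega\,(\Psi^*J_3^*z^3+\Phi^*J_4^*z^4).$$
Substituting the inputs gives
$$F=\alpha\Pi'(x+\delta y)+Z+\zeta_1,\qquad G=\delta F+\alpha'My+\zeta_2+\omega(\Psi^*\zeta_3+\Phi^*\zeta_4),\tag{5}$$
where each $\zeta_\nu$ has norm $O(1)$. Since $L^4/\sqrt2\le\|Z\|\le\sqrt k\,L^4$, both $\|F\|$ and $\|G\|$ are $O(\alpha)$, and hence at most $N$.

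**The pins prevent indifference.** Summing (1) over the pins gives $n_0\langle Z,x+\delta y\rangle\ge-T'$. By (5),
$$\langle Z,F\rangle\ge\|Z\|^2-2\alpha/N-O(\|Z\|),$$
so $\|F\|\ge L^4/2$.

**The drivers form a pattern.** By (1) and Lemma 2(ii),
$$\langle x,F\rangle\ge L^{-3}\|F\|-1\ge\tfrac12L^{-3}\|F\|.$$
Thus $\|\Pi'x\|\ge\frac12L^{-3}$, and (5) improves the bound on $F$ to $\|F\|\ge\alpha L^{-4}$.

**The riders follow.** Let $Y=\Pi y$. We have $\|\delta F\|\ge\alpha'L^4$ and $\|G-\delta F\|=O(\alpha')$. Again by (1) and Lemma 2(ii),
$$\langle Y,G\rangle\ge\|G\|_1/k-1\ge L^{-3}\|\delta F\|-O(\alpha')\ge\tfrac14L^{-3}\|G\|.$$
Hence $\|Y\|\ge\frac14L^{-3}$.

**The pattern is pushed.** Lemma 3 gives $\langle x,\partial F\rangle+\langle y,\partial G\rangle=O(1)$. By (5), the same quantity equals
$$\langle\Pi'(x+\delta y),\partial F\rangle+\alpha'\langle Y,\partial MY\rangle+\langle Y,\partial\zeta_2\rangle-\omega\langle\Psi\partial y,\zeta_3\rangle-\omega\langle\Phi\partial y,\zeta_4\rangle .$$
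The first term is $O(L^4)$, because antisymmetry of $\partial$ removes the contribution of $\alpha\Pi'(x+\delta y)$. The last three terms are $O(1)$, using (3). By Lemma 4, the second term is at least $L^7/64$. This is a contradiction.

### A.5 Rescaling

Choose
$$B=\min\Big\{\lceil\eta^{-2/3}\rceil,\ \big\lfloor\sqrt{n/(8L^{27})}\big\rfloor\Big\},\qquad m=\Big\lfloor\frac n{8B^2L^{27}}\Big\rfloor\ge1 .$$
Multiply all utilities by $\varepsilon=\min\{1,\eta B^{3/2}\}\sqrt T/L^5$. By (4), they now lie in $[-1,1]$, and their asymmetry is at most
$$\eta B^{3/2}L^{14}\sqrt{Tm}/n_0=\eta L^{-13}\le\eta.$$
Every joint action has gap greater than $\varepsilon$.

If $B=\lceil\eta^{-2/3}\rceil$, then $T\ge n/(16BL^{27})$ gives $\varepsilon=\Omega(\eta^{1/3}\sqrt n/L^{19})$. Otherwise $B<\eta^{-2/3}$, and $\varepsilon\ge\eta B^2/L^5=\Omega(\eta n/L^{32})$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $V=W^n$ has the ordinary, **unnormalized** Euclidean norm. Let $\Omega$ be the interior of $P^n$ in $V$, and put $\|x\|_{\mathcal B}=\max_{b\in\mathcal B}|b^\top x|$.

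Write $k=p^a$ and identify $[k]$ with $\Gamma=(\mathbb Z_p)^a$. The group $\Gamma$ acts on $W$ and $V$ by translating coalition labels. Invariance and equivariance refer to this action.

### B.1 Min-Max Values

All cohomology has coefficients in $\mathbb F_p$. Let $e\in H^{k-1}(B\Gamma)$ be the Euler class of $W$. Since $W$ has no nonzero fixed vector, $e$ is a product of nonzero linear forms in the polynomial part of $H^*(B\Gamma)$. In particular, it is not nilpotent.

For an invariant set $X$, let $\operatorname{ind}X$ be the least $j\ge0$ such that $e^j$ vanishes in the Borel cohomology $H^*_\Gamma(X)$. We use the following standard properties of such indices (see [12, 13]).

- **(I1)** The index is monotone under inclusion, and subadditive on unions of open invariant sets.
- **(I2)** If $0\in X$, then $\operatorname{ind}X=\infty$.
- **(I3)** If there is a continuous equivariant map $X\to W^j\setminus\{0\}$, then $\operatorname{ind}X\le j$.
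- **(I4)** If $X\subseteq Y$, $\operatorname{ind}X\le j$, and $H^i(Y,X)=0$ for all $i\le j(k-1)$, then $\operatorname{ind}Y\le j$.

Subadditivity follows from the relative cup product. A fixed point makes $H^*(B\Gamma)\to H^*_\Gamma(X)$ injective, which gives (I2). A nowhere-zero section kills the Euler class, which gives (I3). In (I4), the relative Serre spectral sequence gives $H_\Gamma^{j(k-1)}(Y,X)=0$, so restriction to $X$ is injective in that degree.

For a smooth invariant $f:\Omega\to\mathbb R$ that tends to $-\infty$ at the boundary, define
$$c_j(f)=\inf\{c:\ \operatorname{ind}\{f>c\}\le j\}.$$
These values lie in $[f(0),\max f]$ and are nonincreasing in $j$. They are monotone in $f$ and $1$-Lipschitz in the supremum norm.

**Lemma 6.**

(i) The value $c_j(f)$ is attained at a critical point whose Hessian has at most $j(k-1)$ positive eigenvalues.

(ii) If $f=f'$ outside an open invariant set of index at most $g$, then $c_{j+g}(f')\le c_j(f)$.

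*Proof.* Part (ii) follows from (I1).

Suppose that (i) fails. By compactness and Sard's theorem, there are regular values $c^-<c_j(f)<c^+$ such that every critical point between them has more than $j(k-1)$ positive eigenvalues. This persists under a $C^2$-small Morse perturbation supported in $f^{-1}(c^-,c^+)$, which need not be invariant.

By Morse theory [20], $\{f\ge c^-\}$ is obtained from $\{f\ge c^+\}$, up to homotopy, by attaching cells of dimension greater than $j(k-1)$. The strict superlevel sets have the same relative cohomology. Hence (I4) gives $\operatorname{ind}\{f>c^-\}\le j$, a contradiction. ∎

### B.2 Rounding Critical Points

Fix $\kappa\ge8$. Call a smooth invariant function $\xi$ on $V$ **admissible** if, on $\Omega$, each partial gradient $\nabla_i\xi\in W$ has norm at most $\kappa/4$, and the Hessian has operator norm at most $\kappa/4$. With $\pi_{i\ell}=r/k+x_{i\ell}$, put
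$$f_\xi(x)=\frac12\sum_{i,j}A_{ij}\,x_i\cdot x_j+\frac\kappa2|x|^2+\xi(x)+n^{-4}\sum_{i,\ell}\log\big(\pi_{i\ell}(1-\pi_{i\ell})\big).$$

**Lemma 7.** Let $\xi$ be admissible. Let $x$ be a critical point of $f_\xi$ whose Hessian has at most $J$ positive eigenvalues, where $1\le J\le\kappa^2/8$. Then some joint action $\hat x$ satisfies
$$\operatorname{Gap}_A(\hat x)=O(\kappa+\sqrt{JL}+L),\qquad\|\hat x-x\|_{\mathcal B}=O(\sigma\sqrt L).$$

*Proof.* Let $I$ be the set of agents $i$ with two coordinates $\pi_{i\ell},\pi_{i\ell'}\in[n^{-2},1-n^{-2}]$. For $i\in I$, let $u_i=(e_\ell-e_{\ell'})/\sqrt2$, viewed in the $i$th factor of $V$.

The logarithmic term has second derivative at least $-2$ along each $u_i$. On the span of these directions, the Hessian therefore dominates
$$H=\frac\kappa2\,\mathrm{Id}+\big(A_{ij}\,u_i\cdot u_j\big)_{i,j\in I},$$
where the dot product is taken in $W$. Thus $H$ has at most $J$ positive eigenvalues, and Cauchy–Schwarz gives
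$$\frac{\kappa^2|I|^2}4=(\operatorname{tr}H)^2\le J\,\|H\|_F^2\le J\Big(\frac{\kappa^2|I|}4+|I|^2\Big).$$
Since $J\le\kappa^2/8$, it follows that $|I|\le2J$.

Draw independent actions $\hat x_i$ with means $x_i$. For $i\notin I$, every $\pi_{i\ell}$ is within $kn^{-2}$ of $\{0,1\}$, because their sum is an integer. Hence $\sum_i\operatorname{Var}(\hat x_{i\ell})\le2J+1$ for each $\ell$. By Bernstein's and Hoeffding's inequalities, with probability $1-o(1)$ every field changes by $O(\sqrt{JL}+L)$ and $\|\hat x-x\|_{\mathcal B}=O(\sigma\sqrt L)$.

Let $\tilde h_i=\sum_jA_{ij}x_j+\kappa x_i+\nabla_i\xi(x)$. For $w\in P$, criticality gives
$$(w-x_i)\cdot\tilde h_i=n^{-4}\sum_s\frac{s(x_i)-s(w)}{s(x_i)}\le2kn^{-4},$$
where $s$ ranges over the $2k$ nonnegative affine functions defining $P$. The nonnegative variable $\max_{w\in P}(w-\hat x_i)\cdot\tilde h_i$ thus has mean at most $2kn^{-4}$. By Markov's inequality, it is at most $1$ for all $i$ with probability $1-o(1)$. Finally, $\tilde h_i$ is within $O(\kappa+\sqrt{JL}+L)$ of the field at $\hat x$. ∎

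### B.3 Covering the Points of High Discrepancy

We use the low-$M^*$ estimate [16]. For a bounded symmetric convex set $K\subset\mathbb R^n$ and an integer $g\ge1$, there is a linear map $R:\mathbb R^n\to\mathbb R^g$ such that $K\cap\ker R$ has radius $O(w(K)/\sqrt g)$. Here $w(K)=\mathbb E\sup_{v\in K}\gamma\cdot v$ for a standard Gaussian vector $\gamma$. For $K=\operatorname{conv}(\pm\mathcal B)$, we have $w(K)=O(\sigma\sqrt L)$.

**Lemma 8.** Let $\varepsilon\ge\sigma$. There are at most $4L^2$ smooth invariant functions $\chi_\nu:V\to[0,1]$, with scales $s_\nu\in[1,nk]$, such that the following hold on $\Omega$.

(i) $\sum_\nu\chi_\nu(x)\ge1$ whenever $\|x\|_{\mathcal B}>(2L+1)\varepsilon$.

(ii) Each $|\nabla_i\chi_\nu|$ and the operator norm of $\nabla^2\chi_\nu$ are $O(1/s_\nu)$.

(iii) $\chi_\nu$ vanishes outside an open invariant set of index at most $g_\nu=O(L\sigma^2s_\nu/\varepsilon^2)$.

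*Proof.* For $0\le l\le2L$, let $K_l=\{y\in P^n:\|y\|_{\mathcal B}\le l\varepsilon\}$. These sets are convex, invariant and nested, and they contain $0$. Put
$$z_l(x)=x-\operatorname{proj}_{K_l}x,\qquad\rho_l=|z_l|^2.$$
The gradient $\nabla\rho_l=2z_l$ is $2$-Lipschitz. Because $K_l\subseteq P^n$, each of its $n$ components is $O(1)$ within distance $1$ of $P^n$.

Let $\nu=(l,s)$ range over $0\le l<2L$ and the numbers $s=2^t\varepsilon^2/\sigma^2\le nk$ with $t=0,1,2,\dots$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac12,5]$ and is supported in $[\frac14,6]$. Obtain $\chi_\nu$ by convolving
$$\phi(\rho_l/s)\,\phi(\rho_{l+1}/s)$$
with a sufficiently narrow radial mollifier. On $\Omega$, it equals $1$ when $s\le\rho_{l+1}\le\rho_l\le4s$, and it vanishes outside
$$U_\nu=\{x\in\Omega:\ \rho_{l+1}>0,\ \rho_l<7s\}.$$
Since $|\nabla\rho_l|^2=4\rho_l$ for every $l$, the chain rule gives (ii).

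If $x\in\Omega$ and $\|x\|_{\mathcal B}>(2L+1)\varepsilon$, then
$$1\le\varepsilon^2/\sigma^2\le\rho_{2L}\le\dots\le\rho_0\le nk<2^{2L}.$$
So $\rho_l\le2\rho_{l+1}$ for some $l$. Choosing $s\le\rho_{l+1}<2s$ proves (i).

For (iii), let $x\in U_\nu$ and $z=z_l(x)$. Since $x\in P^n\setminus K_{l+1}$, we have $\|z\|_{\mathcal B}>\varepsilon$. Let $(\lambda_b)_{b\in\mathcal B}$ be the probability vector proportional to $(|b^\top z|-\varepsilon)_+$. Summing over the $b$ with $\lambda_b>0$, define
$$v(x)=\sum_b\lambda_b\ b\otimes\frac{b^\top z}{|b^\top z|}\ \in\ \mathbb R^n\otimes W .$$
This map is continuous and equivariant. The inner product of $v(x)$ with $z$ is at least $\varepsilon$, so one of the $k$ columns of $v(x)$ has norm at least $\varepsilon/\sqrt{7sk}$. All the columns lie in $\operatorname{conv}(\pm\mathcal B)$.

The low-$M^*$ estimate now supplies a map $R$, with $g=O(L\sigma^2s/\varepsilon^2)$, such that $Rv(x)\in W^g$ never vanishes on $U_\nu$. Property (I3) gives (iii). ∎

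### B.4 Averaging

Put
$$\varepsilon=C(\sigma n)^{1/3}L^{1/2},\qquad T=\lceil\varepsilon^2\rceil,\qquad\kappa=C'L^2\varepsilon .$$
The constant $C\ge1$ is chosen last, and the implied constants below do not depend on it. The assumptions on $\sigma$ give $\varepsilon\ge\max\{1,\sigma\}$.

Take the functions of Lemma 8. For $t=(t_\nu)$ with $0\le t_\nu\le2\varepsilon s_\nu$, let $\xi_t=\sum_\nu t_\nu\chi_\nu$, and abbreviate $f_{\xi_t}$ to $f_t$. By Lemma 8(ii), we can fix $C'\ge1$ so that every $\xi_t$ satisfies the admissibility bounds with $\kappa/8$ in place of $\kappa/4$.

If $\kappa>\sqrt n$, a uniformly random joint action has gap and discrepancy $O(\sqrt{nL})=O(\kappa\sqrt L)$ with high probability, which proves the theorem. Assume from now on that $\kappa\le\sqrt n$.

By Lemma 7, it suffices to find an admissible $\xi$ and a critical point $x$ of $f_\xi$ that has at most $2Tk$ positive eigenvalues and satisfies $\|x\|_{\mathcal B}\le(2L+2)\varepsilon$. Suppose that there is none. We obtain a contradiction by studying
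$$\Sigma(t)=\sum_{j=T}^{2T-1}c_j(f_t).$$

**The values lie in a short window.** Let $u_1,\dots,u_T$ be orthonormal eigenvectors for the $T$ largest eigenvalues of $A$. All remaining eigenvalues are at most $\|A\|_F/\sqrt T\le n/\varepsilon$. On the zero set of the equivariant map $x\mapsto(u_1^\top x,\dots,u_T^\top x)$, we therefore have
$$f_t\le\frac{nk}2\Big(\frac n\varepsilon+\kappa\Big)+\sum_\nu t_\nu=O(n^2/\varepsilon).$$
By (I3), $c_T(f_t)=O(n^2/\varepsilon)$. Also $c_j(f_t)\ge f_t(0)\ge-1$. Thus all the values $c_j(f_t)$ with $j\ge T$ lie in an interval of length $E=O(n^2/\varepsilon)$.

**One parameter has little effect.** Suppose that $t$ and $t'$ differ only in coordinate $\nu$. Lemmas 6(ii) and 8(iii) give
$$\Sigma(t')-\Sigma(t)\le\sum_{j=T}^{2T-1}\big(c_j(f_{t'})-c_{j+g_\nu}(f_{t'})\big)\le g_\nu E.\tag{6}$$
The last inequality holds because each difference of consecutive min-max values is counted at most $g_\nu$ times.

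**Raising all parameters raises every value.** Choose a smooth invariant $\theta:V\to[0,1]$ that vanishes where $\|x\|_{\mathcal B}\le(2L+1)\varepsilon$ and equals $1$ where $\|x\|_{\mathcal B}\ge(2L+2)\varepsilon$. By Lemma 8(i), $\theta\le\sum_\nu\chi_\nu$ on $\Omega$. Fix $0<u_0\le1$ so small that $\xi_t+u\theta$ is admissible for all $t$ and all $0\le u\le u_0$.

For $j<2T$, consider the critical point of $f_t+u\theta$ supplied by Lemma 6(i). By our supposition, $\theta=1$ in a neighborhood of it. Hence $c_j(f_t+u\theta)-u$ is a critical value of $f_t$.

This quantity is continuous in $u$, while the critical values of $f_t$ have measure zero by Sard's theorem. It is therefore constant in $u$. By monotonicity of $c_j$,
$$\Sigma(t+u_0\mathbf 1)\ge\Sigma(t)+Tu_0\qquad\text{whenever }0\le t_\nu\le\varepsilon s_\nu\text{ for all }\nu.\tag{7}$$

**The contradiction.** Draw the $t_\nu$ independently and uniformly from $[0,\varepsilon s_\nu]$, and increase them by $u_0$ one at a time. When coordinate $\nu$ is increased, the expected change in $\Sigma$, given the other coordinates, is
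$$\frac1{\varepsilon s_\nu}\Big(\int_{\varepsilon s_\nu}^{\varepsilon s_\nu+u_0}\Sigma\,dt_\nu-\int_0^{u_0}\Sigma\,dt_\nu\Big)\le\frac{u_0g_\nu E}{\varepsilon s_\nu},$$
by (6). Summing over $\nu$ and comparing with (7) gives
$$\varepsilon^2\le T\le E\sum_\nu\frac{g_\nu}{\varepsilon s_\nu}=O\Big(\frac{n^2}\varepsilon\cdot L^2\cdot\frac{L\sigma^2}{\varepsilon^3}\Big).$$
Thus $\varepsilon^6=O(\sigma^2n^2L^3)$, which is false for sufficiently large $C$. ∎

## Appendix C. Proof of Corollary 2

Let $\varepsilon^*$ be the bound in Theorem 2. Consider a zero-sum game in which the learner picks a joint action $x$ with $\operatorname{Gap}_A(x)\le\varepsilon^*$ and the adversary picks $b\in\mathbb R^n$ with $|b|\le\sigma$. The learner loses if $|b^\top x|>\varepsilon^*$. Only finitely many payoff columns occur, so this is a finite game.

Fix a mixed strategy of the adversary and sample $n^4$ vectors from it. A joint action that loses with probability greater than $n^{-2}$ wins against the entire sample with probability at most $e^{-n^2}$. There are at most $2^{kn}$ joint actions, so for some sample no such action wins throughout.

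Theorem 2 supplies a legal joint action that does win against this entire sample. It therefore loses with probability at most $n^{-2}$.

By the minimax theorem, some distribution $\mu$ loses with probability at most $n^{-2}$ against every $b$. A union bound over the $n$ rows of $D-A$ gives $\operatorname{Gap}_D(x)=O(\varepsilon^*)$ with probability at least $1-1/n$. ∎
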